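# Output-feedback reach-avoid control of linear stochastic systems in polynomial time for fixed energy and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon control of linear systems with Gaussian noise, partial observations and convex input constraints, where the process noise excites every actuated direction. The objective is the probability of a reach-avoid property, or of any other measurable property of the state trajectory. Given a candidate controller, an energy budget $E$ and an accuracy $\varepsilon$, we compute a controller that comes within $\varepsilon$ of every history-dependent controller whose deviation from the candidate has noise-weighted energy at most $E$. The algorithm is randomized. For fixed $E$ and $\varepsilon$, its number of arithmetic operations and oracle calls is polynomial in the state, input and output dimensions, the horizon, and the input range. It needs no stability or observability of the system and no convexity or regularity of the obstacles. The key step reduces partial observation to a fully observed problem on replicas of the noise, whose number depends only on $E$ and $\varepsilon$. The degree of the polynomial is $\exp(O(E/\varepsilon^4))$ in general. It is polynomial in $E/\varepsilon$ for open-loop candidates and sensors of bounded gain. Under standard complexity assumptions, the running time cannot be made polynomial in either $E$ or $1/\varepsilon$.

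**Index Terms.** Linear stochastic systems, partial observability, reach-avoid control, curse of dimensionality, approximation schemes.

## I. Introduction

A vehicle that must reach a target without a collision has to act on noisy measurements, with limited inputs, in a nonconvex free space. Badings, Poonawala, Stoelinga and Jansen [1] treat this task for linear time-invariant (LTI) systems with Gaussian noise. They abstract the mean of a Kalman filter into an interval Markov decision process and obtain a controller with a guaranteed satisfaction probability. Their method is sound but incomplete, and its size is exponential in the state dimension. They identify scalability as a fundamental limitation and suggest starting from candidates found by a sample-based planner.

There are two obstacles to a scalable and complete method. The first is the dimension of the state. The second is that the information state for a reach-avoid property is an entire density, which records whether the trajectory has been safe so far [2]. Some superpolynomial cost must be expected, because the problem is NP-hard even for a single time step. We show that this cost can be confined to the accuracy and the *control energy*, measured in units of the process noise. The problem we solve is the following:

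> Given an LTI system with Gaussian noise, a property, a candidate controller and a budget $E$, compute a controller that respects the input constraints and whose satisfaction probability is within $\varepsilon$ of that of every controller at energy distance at most $E$ from the candidate.

We assume that the process noise excites every actuated direction, as it does whenever its covariance is positive definite. Our main result (Theorem 3) solves the problem, with high probability, in

$$\mathfrak s^{\exp(O(E/\varepsilon^4))}$$

operations. Here $\mathfrak s$ is the sum of the dimensions, the horizon and the noise-weighted diameter of the input set. The property is accessed only by testing simulated trajectories, so all bounded-time temporal logic properties are covered. The candidate may be a constant input or a nonlinear feedback law. If the input constraints themselves limit the energy to $E$, the result is $\varepsilon$-optimal among all controllers.

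This is a result about computational complexity. The exponents are far too large for direct use.

### A replica-based synthesis scheme

*Step 1 – Replication.* We regard a change of input as a shift of the process noise, and we apply the same shift to $m$ independent copies of that noise. One copy drives the plant. A policy may see the measurements and the sum of all copies. This relaxation is a fully observed problem in which the control shifts the mean of an observed Gaussian vector.

*Step 2 – Refinement.* A relaxed policy cannot be implemented, because the sum contains the hidden noise of the plant. However, that hidden noise can be exchanged with the corresponding part of any other copy. We use this symmetry to refine every relaxed policy of energy $E'$ into a true output-feedback controller. The loss is at most $\sqrt{E'/\ln m}$, whatever the dimension, horizon, sensor and property (Theorem 1).

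*Step 3 – Controller synthesis.* We solve the relaxation to near-global optimality with a number of policy-gradient steps that is also independent of dimension and horizon (Theorem 2). The iterates are evaluated on demand by nested simulation.

*Sensors of bounded gain.* Suppose that the candidate is open loop and that the normalized gain from process noise to measurements is at most $\gamma$. A simpler reduction then makes the exponent polynomial in $E$, $1/\varepsilon$ and $\gamma$ (Theorem 4).

### Related work

Finite-window methods [3], [4] control the dependence on the history under filter stability or observability assumptions. In particular, [4] gives a planner that is quasipolynomial in the numbers of states, actions and observations. Gridding an LTI system makes these numbers exponential in its dimensions. Time-discretization and particle methods [5], [6] approximate partially observed problems with convergence guarantees, and [6] also passes to a fully observed system of many copies. Belief-space planners and barrier methods [7]–[9] are natural sources of candidates. We know of no earlier guarantee of near-optimality for nonconvex output-feedback control whose cost is polynomial in all dimensions and in the horizon at fixed energy and accuracy.

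More is known under full observation. Path-integral control [10] solves problems with quadratic input cost when the control acts through the noise. Multilevel Picard methods [11] overcome the curse of dimensionality for a class of semilinear equations. Nested simulation of bounded depth gives an approximation scheme for optimal stopping [12], and gradient iterates have been evaluated on demand for convex multistage programs [13].

Step 3 combines this last idea with the statewise regret analysis of policy optimization [14], [15]; see [16] for policy iteration in non-Markovian control. The telescoping argument in Step 2 is modeled on correlation rounding and information-theoretic de Finetti theorems [17], [18]. Lemma 5 is in the spirit of the mean-field estimates of [19]. The main new ingredient is the replica reduction and its causal refinement.

### Paper outline

Sect. II states the problem. Sect. III introduces the replica system, and Sect. IV refines its policies into controllers. Sect. V gives the algorithm and proves the main theorem. Sect. VI treats sensors of bounded gain, and Sect. VII gives lower bounds.

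## II. Foundations and outline

We write $|\cdot|$ for the Euclidean norm, $M^+$ for the pseudoinverse of a matrix $M$, and $X_{<t}=(X_1,\dots,X_{t-1})$. All maps are Borel. We use the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A. LTI systems

For $k=0,\dots,N-1$, the system is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Cx_{k+1}+v_{k+1}. \tag{1}$$

Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^q$, and $u_k$ lies in a nonempty compact convex set $\mathcal U\subset\mathbb R^p$. The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(\mu_w,\Sigma_w)$ and $v_k\sim\mathcal N(0,\Sigma_v)$ are independent. The covariances may be singular.

**Assumption 1.** The range of $B$ is contained in the range of $\Sigma_w$.

This assumption is in force throughout. It gives $B=\Sigma_w^{1/2}G$ with $G=(\Sigma_w^{1/2})^+B$. Let $R>0$ be a given upper bound on the diameter of $G\mathcal U$. The *size* of the system is $\mathfrak s=n+p+q+N+\lceil R\rceil$.

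**Definition 1.** A *controller* $\phi$ is a sequence of maps $u_k=\phi_k(y_{1:k})\in\mathcal U$. A *randomized controller* may also use private randomness, independent of the plant noise.

**Definition 2.** A *property* is a Borel set $\Phi$ of trajectories $(x_0,\dots,x_N)$. The *satisfaction probability* $\mathrm{sat}(\phi)$ is the probability of $\Phi$ in closed loop with $\phi$.

For example, the reach-avoid property with goal set $\mathcal X_G$ and critical set $\mathcal X_C$ holds if there is $k\le N$ with $x_k\in\mathcal X_G$ and $x_0,\dots,x_k\notin\mathcal X_C$.

**Definition 3.** Fix a controller $\psi$, called the *candidate*. The *energy* of a controller $\phi$ is

$$\mathcal E(\phi)=\mathbb E\sum_{k=0}^{N-1}\big|G\big(\phi_k(y_{1:k})-\psi_k(y_{1:k})\big)\big|^2,$$

with the expectation taken in closed loop with $\phi$. We set $\mathrm{opt}(E)=\sup\{\mathrm{sat}(\phi):\mathcal E(\phi)\le E\}$.

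By the chain rule, $\mathcal E(\phi)/2$ is the relative entropy of the closed-loop law of $(x,y)$ under $\phi$ with respect to that under $\psi$. Every controller has energy at most $NR^2$.

### B. Formal problem statement

**Problem 1.** Given (1), $\Phi$, $\psi$, $E\ge1$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, compute a controller $\hat\phi$ and a number $\hat\eta$ such that, with probability at least $1-\delta$,

$$\mathrm{sat}(\hat\phi)\ \ge\ \hat\eta\ \ge\ \mathrm{opt}(E)-\varepsilon .$$

The controller $\hat\phi$ must always take values in $\mathcal U$. Its own energy is allowed to exceed $E$.

We work with real arithmetic. One *operation* is an arithmetic operation, a comparison, an evaluation of an elementary function, a standard Gaussian sample, or a call to one of three oracles. The oracles test membership in $\Phi$, evaluate $\psi_k$, and return a minimizer of $|Gu-z|$ over $u\in\mathcal U$ for a given $z$. The controller is returned as a program.

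### C. Drift problems

We will reduce Problem 1 to the following fully observed model.

**Definition 4.** A *drift problem* has steps $t=1,\dots,T$ and a fixed initial history $H_1$. At step $t$, a policy $c$ picks $c_t(H_t)$ in a compact convex set $\mathcal K_t(H_t)\subset\mathbb R^d$ that contains $0$. A vector $S_t\sim\mathcal N(c_t,I_d)$ is drawn. The next history $H_{t+1}$ records $(H_t,S_t)$ and is drawn from a kernel that depends only on this pair. The value of the policy is $\mathrm{val}(c)=\mathbb E\,\bar F(H_{T+1})$, for a given function $\bar F$ with values in $[0,1]$.

The problem has *radius* $r$ if all sets $\mathcal K_t(h)$ lie in the centered ball of radius $r$. A *simulator* computes projections onto these sets. It also turns a vector of standard Gaussians, called a *seed*, into a sample of the kernel or into an unbiased $[0,1]$-valued estimate of $\bar F(h)$.

## III. Replica dynamical system

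### A. Inputs as shifts of the noise

Fix an integer $L\ge1$. Put $d=\max(n,q)$ and $T=1+N(L+1)$, and pad matrices with zeros where necessary. We split the noise into $T$ blocks in $\mathbb R^d$. Block 1 produces the initial state. It is followed, for each $k$ in turn, by a set $I_k$ of $L$ process blocks and one measurement block $t_k$.

For $X=(X_1,\dots,X_T)$, run the candidate as follows:

$$
\begin{aligned}
x_0&=\mu_0+\Sigma_0^{1/2}X_1,\\
x_{k+1}&=Ax_k+B\psi_k(y_{1:k})+\mu_w+\Sigma_w^{1/2}L^{-1/2}\sum_{t\in I_k}X_t,\\
y_{k+1}&=Cx_{k+1}+\Sigma_v^{1/2}X_{t_k}.
\end{aligned} \tag{2}
$$

Let $F(X)$ be $1$ if the resulting trajectory is in $\Phi$, and $0$ otherwise.

Take the measurements produced before block $t$, and subtract the responses to $\mu_0$, to $\mu_w$ and to the inputs $\psi_k(y_{1:k})$. What remains is a *linear* function

$$O_t=\Gamma_tX_{<t},$$

even if $\psi$ is nonlinear. The vector $O_t$ and those measurements can be computed from each other recursively. Moreover, $O_\tau$ is a subvector of $O_t$ for $\tau\le t$.

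For $t\in I_k$, let

$$K_t(O_t)=L^{-1/2}G\big(\mathcal U-\psi_k(y_{1:k})\big),$$

and let $K_t=\{0\}$ for all other $t$. These sets are compact and convex, contain $0$, and lie in the ball of radius $r=R/\sqrt L$.

**Lemma 1.** *Let $X_t=b_t+Z_t$, where the $Z_t$ are independent standard Gaussians. Suppose that $b_t\in K_t(O_t)$ is a function of $O_t$ and of private randomness independent of $Z$. Then some randomized controller has satisfaction probability $\mathbb E F(X)$. Conversely, every controller $\phi$ defines drifts $b_t(O_t)\in K_t(O_t)$ with $\mathbb EF(X)=\mathrm{sat}(\phi)$ and $\mathbb E\sum_t|b_t|^2=\mathcal E(\phi)$.*

*Proof.* The observation $O_t$ is the same for all $t\in I_k$, so all drifts in $I_k$ are known once $y_k$ has arrived. By convexity, there is $u_k\in\mathcal U$ with

$$G(u_k-\psi_k)=L^{-1/2}\sum_{t\in I_k}b_t,$$

and one oracle call finds it. With this input, (2) becomes (1) with $w_k=\mu_w+\Sigma_w^{1/2}L^{-1/2}\sum_{t\in I_k}Z_t$. For the converse, take $b_t=L^{-1/2}G(\phi_k-\psi_k)$ for $t\in I_k$. ∎

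### B. Replicas

Fix $m\ge2$ and consider sequences $X^0,\dots,X^{m-1}$, of which $X^0$ drives the plant. Set

$$O_t=\Gamma_tX^0_{<t},\qquad S_t=m^{-1/2}\sum_{i=0}^{m-1}X^i_t,\qquad H_t=(O_t,S_{<t}).$$

**Definition 5.** A *replica policy* $b$ is a sequence of maps $b_t(H_t)\in K_t(O_t)$. Its law $\mathbb P_b$ is defined by $X_t^i=b_t(H_t)+Z_t^i$, with independent standard Gaussians $Z^i_t$. Its value is $\mathrm{val}(b)=\mathbb E_bF(X^0)$.

The law $\mathbb P_0$ of the zero policy is standard Gaussian. With respect to $\mathbb P_0$, the blocks before step $t$ have density

$$\Lambda_t=\exp\sum_{\tau<t}\Big(\sqrt m\,b_\tau\cdot S_\tau-\frac m2|b_\tau|^2\Big) \tag{3}$$

under $\mathbb P_b$. This density is a function of $H_t$.

**Lemma 2.** *The replica system is a drift problem with $c_t=\sqrt m\,b_t$ and radius $\sqrt m\,r$. It has a simulator whose calls cost polynomially many operations in $d$, $p$ and $T$. Every controller $\phi$ defines a policy for it with value $\mathrm{sat}(\phi)$ and $\mathbb E\sum_t|c_t|^2=m\,\mathcal E(\phi)$.*

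*Proof.* Given all earlier blocks, $S_t$ has law $\mathcal N(\sqrt m\,b_t,I_d)$. The density $\Lambda_{t+1}$ is a function of $(H_t,S_t)$, so it cancels when we condition on this pair. The law of $O_{t+1}$ given $(H_t,S_t)$ is therefore the same as under $\mathbb P_0$. For the same reason, the law of $X^0$ given $H_{T+1}$ does not depend on $b$. We take $\bar F=\mathbb E_0[F(X^0)\mid H_{T+1}]$.

Under $\mathbb P_0$, the pair $(X^0,S)$ is Gaussian with known covariance. The Gaussian conditioning formula, with pseudoinverses, defines these kernels at every history and lets us sample them. The last claim follows from Lemma 1, using a policy that ignores $S$. ∎

## IV. Controller refinement

A controller cannot observe $S$, but it can simulate replicas of its own.

**Definition 6.** An *$\ell$-rule* is a sequence of maps $\tilde\beta_t(O_t,X^1_{<t},\dots,X^\ell_{<t})\in K_t(O_t)$. Its *refined controller* $\phi^{\tilde\beta}$ generates $X^i_t=\tilde\beta_t+Z^i_t$ for $i=1,\dots,\ell$ from private noise, and applies the drift $\tilde\beta_t$ to the plant as in Lemma 1.

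Fix a replica policy $b$. For a process $\xi$, write $\|\xi\|^2=\mathbb E_b\sum_t|\xi_t|^2$. For $0\le\ell\le m-1$, define

$$\alpha^\ell_t=\mathbb E_b\big[b_t\mid X^0_{<t},X^1_{<t},\dots,X^\ell_{<t}\big],\qquad
\beta^\ell_t=\mathbb E_b\big[b_t\mid O_t,X^1_{<t},\dots,X^\ell_{<t}\big].$$

Since $K_t(O_t)$ is closed and convex, $\beta^\ell$ has a version that is an $\ell$-rule. The predictor $\alpha^\ell$ also uses the hidden noise of the plant. The next lemma shows that this hidden noise is worth no more than one additional replica.

**Lemma 3.** *For $0\le\ell\le m-2$, we have $\|\beta^\ell\|\le\|\alpha^\ell\|\le\|\beta^{\ell+1}\|$.*

*Proof.* The first inequality holds because $O_t$ is a function of $X^0_{<t}$.

For the second, fix $t$ and omit the subscript $<t$. Let $\Pi=\Gamma_t^+\Gamma_t$ be the orthogonal projection onto the row space of $\Gamma_t$. Replace $X^0$ and $X^{\ell+1}$ by

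$$\tilde X^0=\Pi X^0+(I-\Pi)X^{\ell+1},\qquad \tilde X^{\ell+1}=\Pi X^{\ell+1}+(I-\Pi)X^0,$$

and leave the other replicas unchanged. This map is orthogonal, so it preserves $\mathbb P_0$. It also preserves $\Gamma_tX^0$ and the sum of the replicas. Hence it preserves $H_t$, and with it $\Lambda_t$ and $b_t$.

It follows that $(b_t,X^0,X^1,\dots,X^\ell)$ and $(b_t,\tilde X^0,X^1,\dots,X^\ell)$ have the same law under $\mathbb P_b$. Now $\tilde X^0=\Gamma_t^+O_t+(I-\Pi)X^{\ell+1}$ is a function of $(O_t,X^{\ell+1})$. Jensen's inequality gives

$$\mathbb E_b|\alpha_t^\ell|^2=\mathbb E_b\big|\mathbb E_b[b_t\mid\tilde X^0,X^1,\dots,X^\ell]\big|^2\le\mathbb E_b|\beta_t^{\ell+1}|^2 .$$

Summing over $t$ proves the claim. ∎

**Theorem 1.** *Let $r\le1/(3m^2)$, and let $b$ be a replica policy with $\|b\|^2\le E'$. There is $\ell\in\{0,\dots,m-2\}$ such that every $\ell$-rule $\tilde\beta$ satisfies*

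$$\mathrm{sat}(\phi^{\tilde\beta})\ \ge\ \mathrm{val}(b)-\sqrt{\frac{E'}{\ln m}}-\sqrt m\,\|\tilde\beta-\beta^\ell\| .$$

*Proof.* Conditional expectations are orthogonal projections, so Lemma 3 gives

$$\sum_{\ell=0}^{m-2}\|\alpha^\ell-\beta^\ell\|^2
=\sum_{\ell=0}^{m-2}\big(\|\alpha^\ell\|^2-\|\beta^\ell\|^2\big)
\le\|\beta^{m-1}\|^2\le E'.$$

Since $\sum_{\ell=0}^{m-2}1/(\ell+1)\ge\ln m$, some $\ell$ satisfies

$$(\ell+1)\,\|\alpha^\ell-\beta^\ell\|^2\le E'/\ln m. \tag{4}$$

Fix this $\ell$ and drop it from $\alpha$ and $\beta$. Let $P$ be the law of $(X^0,\dots,X^\ell)$ under $\mathbb P_b$, and let $\tilde P$ be its law under the refined controller. For $a\in\mathbb R^d$, let $\mathcal N_a$ be the law of $\ell+1$ independent $\mathcal N(a,I_d)$ vectors.

Condition on $(X^0_{<t},\dots,X^\ell_{<t})$. Under $\tilde P$, the next blocks have law $\mathcal N_{\tilde\beta_t}$. Under $P$, their law $P_t$ is the mixture of the $\mathcal N_{b_t}$ over the conditional law of $b_t$. Each block has mean $\alpha_t$ under $P_t$, and therefore

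$$\mathrm{KL}(P_t\,\|\,\mathcal N_{\tilde\beta_t})=\mathrm{KL}(P_t\,\|\,\mathcal N_{\alpha_t})+\frac{\ell+1}2|\alpha_t-\tilde\beta_t|^2 .$$

To bound the first term, let $\xi,\xi'$ be independent samples from the conditional law of $b_t-\alpha_t$. They have mean zero and norm at most $2r$, so $(\ell+1)|\xi\cdot\xi'|\le1$. A Gaussian integration and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

$$\mathrm{KL}(P_t\,\|\,\mathcal N_{\alpha_t})\le\chi^2(P_t\,\|\,\mathcal N_{\alpha_t})
=\mathbb E\,e^{(\ell+1)\xi\cdot\xi'}-1\le4m^2r^2\,\mathbb E|\xi|^2 .$$

We now apply the chain rule. We have $\|b-\alpha\|^2\le E'$ and $\|\alpha-\tilde\beta\|^2=\|\alpha-\beta\|^2+\|\beta-\tilde\beta\|^2$. Together with (4), this yields

$$\mathrm{KL}(P\,\|\,\tilde P)\le4m^2r^2E'+\frac{E'}{2\ln m}+\frac m2\|\beta-\tilde\beta\|^2
\le\frac{E'}{\ln m}+\frac m2\|\beta-\tilde\beta\|^2 .$$

The mean of $F(X^0)$ is $\mathrm{val}(b)$ under $P$ and $\mathrm{sat}(\phi^{\tilde\beta})$ under $\tilde P$. Pinsker's inequality completes the proof. ∎

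We approximate $\beta^\ell$ by self-normalized importance sampling, with an error estimate of the standard kind [20].

**Lemma 4.** *Let $r\le\frac12$, and suppose that $\sum_t|b_t|^2\le E'$ along every history. Let $M=\lceil mTe^{5mE'}/\varepsilon^2\rceil$. For each $\ell$, there is an $\ell$-rule $\tilde\beta$, depending on a Gaussian seed, with*

$$\mathbb E_{\rm seed}\,\sqrt m\,\|\tilde\beta-\beta^\ell\|\le\varepsilon .$$

*An evaluation of $\tilde\beta_t$ takes at most $MT$ evaluations of $b$ and $M\,\mathrm{poly}(m,d,T)$ further operations.*

*Proof.* Let $\mathcal B=(O_t,X^1_{<t},\dots,X^\ell_{<t})$ and $w=\Lambda_t/\mathbb E_0[\Lambda_t\mid\mathcal B]$. Bayes' rule gives $\beta^\ell_t=\mathbb E_0[wb_t\mid\mathcal B]$.

Use the seed to draw $M$ independent samples of $S_{<t}$ from its Gaussian law under $\mathbb P_0$ given $\mathcal B$. Let $\tilde\beta_t$ be the average of the sampled $b_t$, weighted by $\Lambda_t$. This is a convex combination of points of $K_t(O_t)$, so $\tilde\beta$ is an $\ell$-rule. With bars denoting sample means,

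$$\tilde\beta_t-\beta_t^\ell=\tilde\beta_t(1-\overline w)+\big(\overline{wb_t}-\beta^\ell_t\big).$$

Hence $\mathbb E_{\rm seed}|\tilde\beta_t-\beta^\ell_t|^2\le4r^2\,\mathbb E_0[w^2\mid\mathcal B]/M$.

Comparing $\Lambda_t^\theta$ with the density (3) for the drift $\theta b$ shows that $\mathbb E_0\Lambda_t^\theta\le e^{\theta(\theta-1)mE'/2}$ for $\theta\in\{-2,4\}$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E_b\,\mathbb E_0[w^2\mid\mathcal B]
=\mathbb E_0\frac{\Lambda_t^2}{\mathbb E_0[\Lambda_t\mid\mathcal B]}
\le\big(\mathbb E_0\Lambda_t^4\ \mathbb E_0\Lambda_t^{-2}\big)^{1/2}\le e^{5mE'} .$$

Summing over $t$ gives $\mathbb E_{\rm seed}\|\tilde\beta-\beta^\ell\|^2\le Te^{5mE'}/M\le\varepsilon^2/m$, which implies the claim. ∎

## V. Controller synthesis algorithm

### A. Solving drift problems

Consider a drift problem with a simulator. Given $D\ge1$ and $\varepsilon\in(0,\frac12]$, set

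$$\lambda=\frac\varepsilon D,\qquad \vartheta=\frac{\varepsilon}{108D},\qquad J=\Big\lceil\frac{216D^2}{\varepsilon^2}\Big\rceil,\qquad D'=\frac D\varepsilon\ln\frac1\varepsilon .$$

We discourage the use of energy by discounting. For a policy $c$, let

$$V^c_t(h)=\mathbb E\Big[\bar F(H_{T+1})\prod_{\tau=t}^T\big(1-\lambda|c_\tau|^2\big)\,\Big|\,H_t=h\Big].$$

Start from $c^0=0$. To evaluate $c^{j+1}_t(h)$, do the following.

1. Compute $a=c^j_t(h)$.
2. Draw $Z\sim\mathcal N(0,I_d)$, set $S_t=a+Z$, and simulate the policy $c^j$ to the end. Let $Y$ be the final reward estimate times $\prod_{\tau>t}(1-\lambda|c^j_\tau|^2)$.
3. Let $\tilde g$ be the average of $dT$ independent copies of $(Z-2\lambda a)Y$.
4. Return the projection of $a+\vartheta\tilde g$ onto $\mathcal K_t(h)$.

All sampling at level $j$ uses one seed, drawn in advance and reused for every $(t,h)$. The seeds of different levels are independent. Once the seeds are fixed, every $c^j$ is a deterministic policy.

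Finally, let $\bar c^j_t=c^j_t$ if $\sum_{\tau\le t}|c^j_\tau|^2\le D'$, and let $\bar c^j_t=0$ otherwise. Then $\sum_t|\bar c^j_t|^2\le D'$ along every history.

**Theorem 2.** *Suppose that the drift problem has radius $r\le\varepsilon/(20D)$. For every policy $c^*$ with $\mathbb E\sum_t|c_t^*|^2\le D$, there is $j<J$ with*

$$\mathbb E_{\rm seed}\,\mathrm{val}(\bar c^j)\ge\mathrm{val}(c^*)-3\varepsilon .$$

*An evaluation of $\bar c^j_t$ takes $(2dT)^{O(J)}$ operations and simulator calls.*

*Proof.* An evaluation of $c^{j+1}$ makes at most $1+dT^2$ evaluations of $c^j$, which gives the cost bound. For the rest, let $\mathbb E_*$ denote expectation under $c^*$, and put

$$W_t=\prod_{\tau<t}\big(1-\lambda|c^*_\tau|^2\big),\qquad \langle\xi\rangle=\mathbb E_*\sum_tW_t\,\xi_t(H_t).$$

The functional $\langle\cdot\rangle$ does not depend on the seeds.

*One-step estimates.* Fix a deterministic policy $c$ and a pair $(t,h)$. Write $V=V^c$, $a=c_t(h)$, $a^*=c^*_t(h)$ and $\Delta=a^*-a$, so that $|\Delta|\le2r\le1$. Let

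$$Q(s)=\mathbb E[V_{t+1}(H_{t+1})\mid H_t=h,\ S_t=s]\in[0,1].$$

For a standard Gaussian $Z$, set

$$\bar Q(z)=\mathbb E\,Q(z+Z),\qquad g=\mathbb E[Z\,Q(a+Z)],\qquad \varsigma^2=\mathrm{Var}\,Q(a+Z).$$

The likelihood ratio $\varrho=\exp(\Delta\cdot Z-|\Delta|^2/2)$ has mean one and satisfies

$$\mathbb E(\varrho-1)^2=e^{|\Delta|^2}-1\le2|\Delta|^2,\qquad
\mathbb E(\varrho-1-\Delta\cdot Z)^2=e^{|\Delta|^2}-1-|\Delta|^2\le|\Delta|^4 .$$

Since $\bar Q(a^*)=\mathbb E[\varrho\,Q(a+Z)]$, the Cauchy–Schwarz inequality gives

$$|g|\le\varsigma,\qquad|\bar Q(a^*)-\bar Q(a)|\le\sqrt2\,\varsigma|\Delta|,\qquad
\bar Q(a^*)-\bar Q(a)\le g\cdot\Delta+\varsigma|\Delta|^2. \tag{5}$$

Squaring is 2-Lipschitz on $[0,1]$, so $Q(a+Z)^2$ has variance at most $4\varsigma^2$. The same argument gives

$$\mathbb E\,Q(a^*+Z)^2\ge\bar Q(a)^2+\varsigma^2-2\sqrt2\,\varsigma|\Delta|
\ge\bar Q(a)^2+\tfrac12\varsigma^2-4|\Delta|^2. \tag{6}$$

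*The total variance.* We have $0\le V_t(h)\le\bar Q(a)$. By Jensen's inequality and (6),

$$
\begin{aligned}
\mathbb E_*[W_{t+1}V_{t+1}^2\mid H_t]&\ge W_{t+1}\,\mathbb E\,Q(a^*+Z)^2\\
&\ge W_t\big(V_t^2+\tfrac12\varsigma^2-4|\Delta|^2\big)-(W_t-W_{t+1}).
\end{aligned}
$$

Take expectations, sum over $t$, and use $V_{T+1}\le1$. This gives

$$\langle\varsigma^2\rangle\le2+8\langle|\Delta|^2\rangle. \tag{7}$$

This bound does not involve $T$, which is why the number of iterations will not either.

*The performance gap.* Let $f(z)=(1-\lambda|z|^2)\bar Q(z)$, so that $V_t(h)=f(a)$. Let $\hat g=g-2\lambda\bar Q(a)a$. Using (5) and $|a^*|^2-|a|^2\ge2a\cdot\Delta$, we get

$$
\begin{aligned}
f(a^*)-f(a)&=(1-\lambda|a^*|^2)\big(\bar Q(a^*)-\bar Q(a)\big)-\lambda\bar Q(a)\big(|a^*|^2-|a|^2\big)\\
&\le\hat g\cdot\Delta+\varsigma|\Delta|^2+\sqrt2\,\lambda r^2\varsigma|\Delta|
\ \le\ \hat g\cdot\Delta+3r\varsigma|\Delta| .
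\end{aligned}
$$

Moreover, $\mathbb E_*[W_{t+1}V_{t+1}\mid H_t]-W_tV_t=W_t\big(f(a^*)-f(a)\big)$. Summing over $t$ yields

$$V_1^{c^*}-V_1^c\le\langle\hat g\cdot\Delta\rangle+3r\langle\varsigma|\Delta|\rangle. \tag{8}$$

*Convergence.* Apply these estimates with $c=c^j$. From now on, $\langle\cdot\rangle$ also includes the expectation over the seeds. Let $D_j=\langle|c^*-c^j|^2\rangle$, so that $D_0\le D$.

Given the seeds of the earlier levels, $\tilde g$ has mean $\hat g$ at each fixed $(t,h)$. Its total variance is at most $(d+1)/(dT)\le2/T$. Projection onto $\mathcal K_t(h)$ does not increase the distance to $a^*$, so

$$D_{j+1}\le D_j-2\vartheta\langle\hat g\cdot\Delta\rangle+\vartheta^2\big(\langle|\hat g|^2\rangle+2\big).$$

Suppose that $D_j\le D$ and $\mathbb E_{\rm seed}V^{c^j}_1<V_1^{c^*}-\varepsilon$. Then (7) gives $\langle\varsigma^2\rangle\le10D$, and the triangle inequality gives $\langle|c^j|^2\rangle\le4D$. Since $|\hat g|^2\le2\varsigma^2+8|a|^2$, we obtain $\langle|\hat g|^2\rangle+2\le54D$. Also,

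$$3r\langle\varsigma|\Delta|\rangle\le3\sqrt{10}\,rD\le\varepsilon/2,$$

so (8) gives $\langle\hat g\cdot\Delta\rangle>\varepsilon/2$. Consequently,

$$D_{j+1}<D_j-\vartheta\varepsilon+54\vartheta^2D=D_j-\frac{\varepsilon^2}{216D}.$$

This cannot hold for all $j<J$, because $D_J\ge0$. Hence some $j<J$ has $\mathbb E_{\rm seed}V_1^{c^j}\ge V_1^{c^*}-\varepsilon$.

*Removing the discount.* We have $V_1^{c^*}\ge\mathrm{val}(c^*)-\lambda D=\mathrm{val}(c^*)-\varepsilon$. The policies $c^j$ and $\bar c^j$ agree along histories on which $c^j$ spends energy at most $D'$. On all other histories, the discount factor of $c^j$ is at most $e^{-\lambda D'}=\varepsilon$. Thus $\mathrm{val}(\bar c^j)\ge V_1^{c^j}-\varepsilon$. Adding the three losses proves the theorem. ∎

### B. Algorithm

**Algorithm 1** (synthesis via replicas).

*Input:* system (1), property $\Phi$, candidate $\psi$, and parameters $E,\varepsilon,\delta$.

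1. Set $E'=(E/\varepsilon)\ln(1/\varepsilon)$, $m=\lceil\exp(E'/\varepsilon^2)\rceil$, $L=\lceil(20m^2ER/\varepsilon)^2\rceil$ and $D=mE$.
2. Repeat the following $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ times, independently.
   - Draw the seeds that define $\bar c^0,\dots,\bar c^{J-1}$ for the replica system.
   - For each $j<J$ and $0\le\ell\le m-2$, draw the seed of Lemma 4 for $b=\bar c^j/\sqrt m$. Also draw and fix the private noise of the refined controller. Add the resulting deterministic controller to a list $\mathcal L$.
3. Estimate the satisfaction probability of each controller in $\mathcal L$ from $\lceil\varepsilon^{-2}\ln(4|\mathcal L|/\delta)\rceil$ fresh simulations of (1).
4. Return a controller $\hat\phi$ with the largest estimate, and return that estimate minus $\varepsilon$ as $\hat\eta$.

### C. Correctness of the algorithm

**Theorem 3.** *Under Assumption 1, Algorithm 1 with accuracy parameter $\varepsilon/9$ solves Problem 1 in*

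$$\mathfrak s^{\exp(O(E/\varepsilon^4))}\ln^2(2/\delta)$$

*operations. The returned controller computes each input within the same bound. The implied constant is universal.*

*Proof.* We show that accuracy parameter $\varepsilon$ gives error at most $9\varepsilon$. The choice of $L$ ensures $R/\sqrt L\le\varepsilon/(20m^2E)$. This meets the radius conditions of Theorem 1 and Lemma 4. After multiplication by $\sqrt m$, it also meets that of Theorem 2.

Choose $\phi$ with $\mathcal E(\phi)\le E$ and $\mathrm{sat}(\phi)\ge\mathrm{opt}(E)-\varepsilon$. By Lemma 2 and Theorem 2, there is $j<J$ such that $b=\bar c^j/\sqrt m$ has expected value at least $\mathrm{opt}(E)-4\varepsilon$. The energy of $b$ is at most $D'/m=E'$ along every history.

For each realization of $b$, take the index $\ell$ from Theorem 1. We have $\sqrt{E'/\ln m}\le\varepsilon$, so by Lemma 4 the refinement loses at most $2\varepsilon$ in expectation. Let $Y$ be the largest satisfaction probability among the controllers listed in one repetition. We have shown that

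$$\mathbb EY\ge\mathrm{opt}(E)-6\varepsilon .$$

Since $0\le Y\le1$, the event $Y\ge\mathrm{opt}(E)-7\varepsilon$ has probability at least $\varepsilon$. It therefore occurs in some repetition with probability at least $1-\delta/2$. By Hoeffding's inequality, all estimates in line 3 are accurate to within $\varepsilon$ with probability at least $1-\delta/2$. When both events occur,

$$\mathrm{sat}(\hat\phi)\ge\hat\eta\ge\mathrm{opt}(E)-9\varepsilon .$$

All listed controllers take values in $\mathcal U$ by Lemma 1.

For the cost, note that $E/\varepsilon\le m$. Hence $J\le m^{O(1)}$, $T\le(\mathfrak sm)^{O(1)}$ and $M\le T\exp(m^{O(1)})$. By Theorem 2 and Lemma 4, one closed-loop simulation of a listed controller costs $\mathfrak s^{m^{O(1)}}$ operations. There are at most $m^{O(1)}\ln^2(2/\delta)$ such simulations. Finally, $\ln m=O(E/\varepsilon^4)$. ∎

If $NR^2\le E$, then $\mathrm{opt}(E)$ is the optimum over all controllers. For example, in an Euler discretization of a continuous-time problem on a fixed interval, both $B$ and $\Sigma_w$ are proportional to the step length. The product $NR^2$ can then be taken independent of the sampling rate.

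Theorem 3 also applies to the threshold problem of [1], without advance knowledge of $E$.

**Corollary 1.** *Let $\eta$ be a threshold. For $i=2,3,\dots$, solve Problem 1 with parameters $(E,\varepsilon,\delta)=(i,\,1/i,\,2^{-i}\delta_0)$, and stop when $\hat\eta\ge\eta$. With probability at least $1-\delta_0$, both of the following hold.*

1. *If the procedure stops, its controller has satisfaction probability at least $\eta$.*
2. *If some controller $\phi$ has $\mathrm{sat}(\phi)\ge\eta+\varepsilon_0$ with $\varepsilon_0>0$, the procedure stops no later than round $\lceil\max\{2,\mathcal E(\phi),1/\varepsilon_0\}\rceil$.*

*Proof.* With probability at least $1-\delta_0$, the inequalities of Problem 1 hold in all rounds. The first inequality gives claim 1. In the stated round, the second gives $\hat\eta\ge\mathrm{sat}(\phi)-\varepsilon_0\ge\eta$. ∎

## VI. Sensors of bounded gain

The large exponent in Theorem 3 comes from the logarithm in Theorem 1. It can be avoided when a fixed fraction of the process noise stays hidden from all measurements.

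Suppose that $\Sigma_v\succ0$. Let $\Xi$ be the block lower-triangular matrix with blocks

$$\Sigma_v^{-1/2}CA^{k-j}\Sigma_w^{1/2},\qquad 0\le j\le k<N.$$

We call its operator norm the *sensor gain*. If $A$ is Schur stable, the sensor gain is at most the $\mathcal H_\infty$ norm of $\Sigma_v^{-1/2}C(zI-A)^{-1}\Sigma_w^{1/2}$, for every $N$.

We use the following consequence of the Gaussian logarithmic Sobolev inequality [21, Ch. 5]. If $Z$ is standard Gaussian and independent of a random vector $X$, and $0\le\rho\le1$, then

$$\mathrm{KL}\big(\rho X+\sqrt{1-\rho^2}\,Z\ \big\|\ \mathcal N(0,I)\big)\le\rho^2\,\mathrm{KL}\big(X\,\|\,\mathcal N(0,I)\big). \tag{9}$$

**Lemma 5.** *Let $\xi$ be standard Gaussian, and let $a$ be a random vector, possibly dependent on $\xi$, with $\mathbb E|a|^2\le E'$. Let $\zeta$ be standard Gaussian and independent of $(a,\xi)$. If $\sigma>0$ and $\sigma^2\le\kappa/2$, then the laws of*

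$$a+\sigma\xi+\sqrt{\kappa-\sigma^2}\,\zeta\qquad\text{and}\qquad a+\sqrt\kappa\,\zeta$$

*are within $\sigma\sqrt{E'}/\kappa$ in total variation.*

*Proof.* Take fresh independent standard Gaussians $\zeta_1,\zeta_2$, and put

$$Y_1=a+\sqrt{\kappa/2}\,\zeta_1,\qquad Y_2=\sigma\xi+\sqrt{\kappa/2-\sigma^2}\,\zeta_2 .$$

The mutual information of $Y_1$ and $\xi$ satisfies

$$I(Y_1;\xi)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(a,\tfrac\kappa2I)\,\|\,\mathcal N(0,\tfrac\kappa2I)\big)\le E'/\kappa .$$

Apply (9) to the law of $\xi$ given $Y_1$, with $\rho^2=2\sigma^2/\kappa$. This gives $I(Y_1;Y_2)\le2\sigma^2E'/\kappa^2$. The sum $Y_1+Y_2$ has the first law in the statement. If $Y_1$ and $Y_2$ were independent, it would have the second. Pinsker's inequality proves the claim. ∎

**Theorem 4.** *Suppose that Assumption 1 holds, that $\Sigma_v\succ0$, that the sensor gain is at most a given $\gamma$, and that $\psi$ is an open-loop input sequence. Then Problem 1 can be solved in*

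$$\mathfrak s^{\,\mathrm{poly}(E,\,1/\varepsilon,\,\gamma)}\ln^2(2/\delta)$$

*operations. The returned controller computes each input within the same bound.*

*Proof.* Write $w_k=\mu_w+\Sigma_w^{1/2}\omega_k$ with $\omega$ standard Gaussian, and let $a_k=G(u_k-\psi_k)$. The state trajectory is a function of $x_0$ and $\omega+a$. Let $f(x_0,\omega+a)$ be the indicator that it lies in $\Phi$.

Let $\nu_k$ be $y_k$ minus the response to all applied inputs. The sequence $\nu$ does not depend on the controller. A controller can compute it online, and every deterministic controller can be written as a causal function of it.

Put $\kappa=1/(1+\gamma^2)$. Then

$$\mathrm{Cov}(\omega\mid x_0,\nu)=(I+\Xi^\top\Xi)^{-1}\succeq\kappa I .$$

We may therefore write $\omega=\omega'+\sqrt\kappa\,\zeta$, where $\Theta=(x_0,\nu,\omega')$ is Gaussian and $\zeta$ is standard Gaussian and independent of $\Theta$.

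Set

$$E'=\frac E\varepsilon\ln\frac1\varepsilon,\qquad \sigma=\frac{\varepsilon\kappa}{\sqrt{E'}},\qquad D=\frac E{\sigma^2},\qquad L=\Big\lceil\Big(\frac{20DR}{\sigma\varepsilon}\Big)^2\Big\rceil .$$

Since $E'>1$, we have $\sigma^2\le\kappa/2$ and $D\ge1$.

Define a drift problem with a set $I_k$ of $L$ steps for each $k$. For $t\in I_k$, let

$$H_t=(\nu_{1:k},S_{<t}),\qquad c_t\in\sigma^{-1}L^{-1/2}G(\mathcal U-\psi_k),\qquad S_t=c_t+Z_t,$$

where the $Z_t$ are private standard Gaussians. The final history is $(\nu,S)$. Put

$$a_k=\sigma L^{-1/2}\sum_{t\in I_k}c_t,\qquad s_k=\sigma L^{-1/2}\sum_{t\in I_k}S_t .$$

Then $s=a+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $(\Theta,\zeta)$. Let the reward be

$$\bar F(\nu,S)=\mathbb E\big[f\big(x_0,\ \omega'+s+\sqrt{\kappa-\sigma^2}\,\zeta\big)\,\big|\,\nu,S\big].$$

The sequence $S$ is a causal function of $\nu$ and of private noise. Hence neither $\bar F$ nor the kernel for $\nu_{k+1}$ depends on the policy, and both can be simulated by Gaussian conditioning on $\nu$. The radius is at most $\varepsilon/(20D)$.

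By convexity, $a_k\in G(\mathcal U-\psi_k)$. Every policy thus defines a randomized controller, whose satisfaction probability is $\mathbb Ef(x_0,\omega'+a+\sqrt\kappa\,\zeta)$.

Conversely, a controller $\phi$ with $\mathcal E(\phi)\le E$ defines a policy $c^*$ that is constant on each $I_k$, with $\mathbb E\sum_t|c^*_t|^2\le D$. For this policy $a$ is a function of $\nu$ alone, so $\mathrm{val}(c^*)=\mathrm{sat}(\phi)$.

Theorem 2 now gives a policy $\bar c^j$ with expected value at least $\mathrm{sat}(\phi)-3\varepsilon$. Along every history, it has $|a|^2\le\sigma^2D'=E'$. Apply Lemma 5 conditionally on $\Theta$ and the seeds. The satisfaction probability of $\bar c^j$ differs from its value by at most $\sigma\sqrt{E'}/\kappa=\varepsilon$.

Fix the private noise, repeat, and select a controller by simulation, exactly as in the proof of Theorem 3. Rescaling $\varepsilon$ then solves Problem 1. Here $J$ and $L/\lceil R\rceil^2$ are bounded by polynomials in $E$, $1/\varepsilon$ and $\gamma$. The cost $(2nNL)^{O(J)}$ from Theorem 2 therefore gives the stated bound. ∎

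## VII. Limits on the running time

Two elementary reductions show that superpolynomial dependence on energy and accuracy is to be expected, even with sensor gain zero. They concern the usual Turing model with rational input.

**Proposition 1.** *Restrict Problem 1 to $N=1$, $A=0$, $C=0$, $\Sigma_w=I$, $\Sigma_v=I$, $\psi=0$, $\delta=\frac13$, a box $\mathcal U$, and reach-avoid properties whose sets are unions of boxes.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm runs in time polynomial in the input length and $1/\varepsilon$, even for $E=1$.*
2. *Unless 3-SAT on $n$ variables has a randomized $2^{o(n)}$-time algorithm, no randomized algorithm runs in time $(\text{input length})^{O(E^{1-c})}$ for a constant $c\in(0,1)$, even for $\varepsilon=\frac12$.*

*Proof.* In both reductions, $x_0$ is a fixed point outside the goal and critical sets.

For claim 1, take a graph with $n$ vertices and $e\ge1$ edges. After adding isolated vertices, we may assume that $n$ is a square. Let $\mathcal U=[-n^{-1/2},n^{-1/2}]^n$, so that every controller has energy at most $1$. The state at time 1 is $z=(u,0)+w\in\mathbb R^{n+1}$.

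Split the last coordinate into $e$ intervals of equal Gaussian measure, one for each edge. In the interval of edge $\{i,j\}$, the goal is $z_iz_j\le0$. The critical set is empty. With $\theta_i=\mathbb E\,\mathrm{sign}(z_i)$, the satisfaction probability is

$$\frac12-\frac1{2e}\sum_{\{i,j\}}\theta_i\theta_j .$$

Each $\theta_i$ ranges over $[-\theta,\theta]$, where $\theta=\Pr(|w_1|\le n^{-1/2})$ satisfies $\theta^2\ge1/(5n)$. By multilinearity, the optimum is $\frac12+\theta^2(2\,\mathrm{maxcut}-e)/(2e)$. In polynomial time, we can round the interval endpoints and truncate the boxes so that every probability changes by at most $1/(100ne)$. With $\varepsilon=1/(100ne)$, the number $\hat\eta$ then determines the size of a maximum cut.

For claim 2, take a 3-SAT formula on $n$ variables. Let $\rho=\lceil\sqrt{2\ln(20n)}\rceil$, $B=I$, $\mathcal U=[-\rho,\rho]^n$ and $\mathcal X_G=[-2\rho,2\rho]^n$. For each clause, add a critical box. It consists of the points of $\mathcal X_G$ with $z_i\le0$ for the positive literals of the clause and $z_i\ge0$ for its negative literals.

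If the formula is unsatisfiable, every goal point is critical, so every controller has satisfaction probability $0$. Otherwise, a satisfying assignment gives an input in $\{\pm\rho\}^n$ with satisfaction probability at least $1-2ne^{-\rho^2/2}\ge0.9$. Its energy is $E=n\rho^2=O(n\ln n)$. Thus $\hat\eta$ decides satisfiability. The input length is polynomial in $n$, so the stated running time would be $2^{o(n)}$. ∎

## VIII. Conclusion

For linear Gaussian systems whose process noise excites all actuated directions, output-feedback synthesis at fixed energy and accuracy has polynomial complexity in the dimensions, the horizon and the input range. This holds for every measurable finite-horizon property and under hard convex input constraints. The reason is that the hidden part of the plant noise can be exchanged with simulated noise, so a bounded number of replicas suffices to make the problem fully observed up to a small loss.

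The comparison with the abstraction of [1] goes both ways. That method gives deterministic guarantees and is practical in low dimension, including for large energies. The present method competes with all history-dependent controllers within the energy budget and finds a solution to every strictly feasible threshold problem. However, its guarantee holds only with a prescribed confidence, and its cost grows very quickly with $E/\varepsilon$. We leave open whether the polynomial exponent of Theorem 4 is attainable for arbitrary sensors and feedback candidates.
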